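# Safe smoothing and the price of adaptation for the nonparametric estimation of the regression function in models with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a regression function is observed on $m$ experimental units with correlated errors, a well tuned trapezoidal kernel estimator is more accurate than the average of the units. We ask how much of this gain can be kept at a given point when the smoothness is unknown and the estimator must never be worse than the average. For Gaussian errors, any design and any two nested convex symmetric classes, the answer is the geometric mean of the gains available on the two classes, up to a logarithmic factor. For classes of smooth functions we find the exact order, logarithm included. Adaptation therefore costs a power of $m$, whatever the method of bandwidth selection. The optimal order is reached by a nonlinear combination of two trapezoidal estimators, for all errors with bounded third moments.

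## 1 Introduction

Growth curves and concentration-time curves are commonly estimated from the fixed design model with repeated measurements,
$$Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}$$
where the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ on $[0,1]$ with autocovariance $R$. In this model smoothing is optional. At a design point $x$, the average $\overline Y(x)$ of the units is unbiased and has variance $R(x,x)/m$, whatever $g$ is.

Hart and Wehrly [18] and Benhenni and Rachdi [3] showed that kernel smoothing can nevertheless reduce the error. Benelmadani, Benhenni and Louhichi [2] introduced a simpler kernel estimator, built on the trapezoidal rule. For a dense design, the leading terms of $m$ times its mean squared error are
$$R(x,x)-\tfrac12\alpha(x)C_Kh+\tfrac14 mh^4B^2g''(x)^2 .$$
Here $h$ is the bandwidth, $\alpha$ is the jump of the derivative of $R$ across the diagonal, and $B$, $C_K$ depend on the kernel. The best bandwidth gains an amount of order $m^{-1/3}$ over $R(x,x)$. If $g$ has $k$ derivatives, a kernel of higher order gains $m^{-1/(2k-1)}$.

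These gains require knowledge of $g$, and too large a bandwidth turns them into a loss. The robustness study of [2] concerns the design, and the bandwidth there is optimized using the true curve. This suggests the following question. A pharmacologist is sure that the curve has two bounded derivatives, and hopes that it has $k$. The estimate at time $x$ must not be worse than $\overline Y(x)$ for any curve of the first kind. How much can it gain for curves of the second kind?

We show that, for a dense design, the answer is of exact order
$$\sqrt{m^{-1/3}\cdot m^{-1/(2k-1)}}\;(\log m)^{(k-1)/(2k-1)} .$$
For $k=3$ this is $m^{-4/15}(\log m)^{2/5}$, against $m^{-1/5}$ when the smoothness is known. The result follows from a non-asymptotic theorem with universal constants, valid for every design, every nonsingular covariance and every pair of nested convex symmetric classes.

Rates of convergence for the mean curve are studied by Cai and Yuan [11] and, adaptively, by Golovkine, Klutchnikoff and Patilea [15]. Pointwise adaptation in white noise costs a logarithmic factor over Hölder classes (Lepski [21], Brown and Low [7]), and Cai and Low [9] treat general pairs of convex classes. Results of this type determine the risk up to a constant factor. They cannot see the gains considered here, which are of smaller order than the risk.

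For the integrated error, Hart and Wehrly [19] justify cross-validation by deleting one curve at a time. Second order terms have been optimized by Golubev and Levit [17] for distribution functions under integrated loss, and by Golubev and Härdle [16] for partial linear models. In these two problems the second order term can be attained without knowing the smoothness. We find the opposite at a point.

Our criterion goes back to Hodges and Lehmann [20]. The closest work is that of Efron and Morris [13] and Bickel [5, 6], who improve an estimator of a normal mean under a prior, at a point or on a subspace, while limiting its maximal risk. The idea of a bounded correction is theirs. Armstrong, Kline and Sun [1] compute related rules for a criterion based on ratios of risks. To the best of our knowledge, the trade-off between the gains on two smoothness classes has not been determined before.

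Section 2 defines the criterion and the estimator. Section 3 states the results. Section 4 illustrates the mechanism by an exact finite sample computation. The proofs are in Section 5, with two lemmas in the Appendix.

## 2 Model and estimator

### 2.1 Gain and safe estimators

We estimate $g(x)$ in Model (1). A *class* is a set of functions whose vectors of values $(g(t_i))_{i\le n}$ form a nonempty closed convex subset of $\mathbb R^n$, symmetric about $0$. When $x$ is a design point, we identify the class with this subset.

The main example is $\mathcal C_k(L)$. It consists of the functions on $[0,1]$ with $g^{(k-1)}$ absolutely continuous and $\|g^{(p)}\|_\infty\le L$ for $0\le p\le k$.

**Definition 1.** The *gain* of an estimator $\hat g$ of $g(x)$ is
$$G(\hat g,g)=R(x,x)-m\,\mathbb E_g\big(\hat g-g(x)\big)^2 .$$
The estimator is *safe* on a class $\mathcal B$ if its gain is nonnegative on $\mathcal B$. For classes $\mathcal S\subset\mathcal B$ and a tolerance $\delta\ge0$, put
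$$G^*(\mathcal S,\mathcal B,\delta)=\sup\Big\{\inf_{g\in\mathcal S}G(\hat g,g)\ :\ \inf_{g\in\mathcal B}G(\hat g,g)\ge-\delta\Big\}.$$

The supremum is over all estimators, including kernel estimators with a data-driven bandwidth. Note that the gain is concave in $\hat g$.

The results are expressed through the following quantity, defined for $\nu>0$:
$$\Gamma_\nu(\mathcal S)=\sup_{w\in\mathbb R^n\setminus\{0\}}\frac{\big(\sum_i w_iR(x,t_i)\big)^2}{\sum_{i,j}w_iw_jR(t_i,t_j)+\nu\sup_{g\in\mathcal S}\big(\sum_iw_ig(t_i)\big)^2}.\tag{2}$$
It is nonincreasing in $\mathcal S$, the product $\nu\Gamma_\nu(\mathcal S)$ is nondecreasing in $\nu$, and $\Gamma_\nu(\lambda\mathcal S)=\Gamma_{\lambda^2\nu}(\mathcal S)$ for $\lambda>0$.

### 2.2 The corrected trapezoidal estimator

Let $t_i=F^{-1}(i/n)$ be the regular design generated by a density $f=F'$. For a kernel $K$, write $\varphi_{x,h}(t)=h^{-1}K((x-t)/h)$. The trapezoidal estimator of [2] is
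$$\hat g_{K,h}=\frac1n\sum_{|t_i-x|\le h}{}^{\prime\prime}\ \frac{\varphi_{x,h}(t_i)}{f(t_i)}\,\overline Y(t_i),$$
where the double prime means that the first and last terms are halved. For $\omega\ge0$ put
$$H_\omega(z)=\frac1\pi\arctan z+\frac1\pi\int_0^\omega\Big(1-\frac t\omega\Big)e^{t^2/2}\,\frac{\sin tz}{t}\,dt ,$$
so that $H_0=\pi^{-1}\arctan$. The second term is the primitive of a deconvolution kernel in the sense of Stefanski and Carroll [22].

**Definition 2.** Let $\hat g_1=\hat g_{K_1,h_1}$ and $\hat g_2=\hat g_{K_2,h_2}$. For $\beta,\sigma>0$, the *corrected trapezoidal estimator* is
$$\tilde g=\hat g_1-\frac{\beta}{\sqrt m}\,H_\omega\Big(\frac{\sqrt m\,(\hat g_1-\hat g_2)}{\sigma}\Big).\tag{3}$$

The choice of $H_\omega$ is explained by the next lemma. Let $\kappa_\omega(\mu)=(1-\cos\omega\mu)/(\pi\omega\mu^2)$ be the Fejér probability density. It satisfies $\kappa_\omega(\mu)\ge\omega/7$ when $|\omega\mu|\le1$.

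**Lemma 1.** *Let $\omega,v>0$ and $0<\beta\le\frac12ve^{-\omega^2}$. If $Z\sim\mathcal N(\mu,1)$, then*
$$2\beta v\,\mathbb EH_\omega'(Z)-\beta^2\,\mathbb EH_\omega(Z)^2\ \ge\ 2\beta v\,\kappa_\omega(\mu)-2\beta^2 .$$

### 2.3 Assumptions

Each result uses only some of the following assumptions.

- **(A)** The errors are Gaussian, the matrix $\mathbf R=(R(t_i,t_j))_{i,j}$ is known and nonsingular, and $x$ is a design point.
- **(B)** The restriction of $R$ to the closed triangle $\{0\le s\le t\le1\}$ is $C^\infty$. The point $x$ lies in a fixed interval $[x_0,x_1]\subset(0,1)$ on which $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is positive.
- **(C)** The design is regular, generated by a positive density $f\in C^2([0,1])$.
- **(D)** The kernels $K_1,K_2$ are even, vanish outside $[-1,1]$, integrate to one and have Lipschitz derivatives on $\mathbb R$. Moreover $K_1\ge0$, $\int u^pK_2(u)\,du=0$ for $1\le p<k$, and $\int|u|K_2(u)\,du>0$.

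**Example 1.** Assumption (B) holds for the Wiener and Ornstein–Uhlenbeck processes. It also holds for $R(s,t)=\rho^{|s^\lambda-t^\lambda|/\lambda}$ with $0<\rho<1$ and $\lambda$ a positive integer. This covers the processes simulated in [2].

**Example 2.** For $k\le4$, Assumption (D) holds with $K_1(u)=\frac{15}{16}(1-u^2)^2$ and $K_2(u)=\frac{105}{64}(1-u^2)^2(1-3u^2)$ on $[-1,1]$. A suitable $K_2$ exists for every $k$, since $u,1,u^2,u^4,\dots$ are linearly independent on $(0,1)$.

Below, $c$ and $C$ denote positive constants which do not depend on $m$, $n$ or $x$. We write $A\asymp A'$ when $cA'\le A\le CA'$.

## 3 Non-asymptotic and asymptotic results

We first record that $\Gamma_m(\mathcal S)$ is the gain available when the class is known. This combines two classical devices, the squared cosine prior of Bickel [4] and the one-dimensional subfamilies of Donoho [12].

**Proposition 1.** *Under (A), for every class $\mathcal S$,*
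$$\Gamma_m(\mathcal S)\le\sup_{\hat g}\inf_{g\in\mathcal S}G(\hat g,g)\le(1+\pi)^2\,\Gamma_m(\mathcal S).$$
*The lower bound is attained by a linear estimator.*

**Proposition 2.** *Suppose that (A), (B) and (C) hold, and let $k\ge2$. For $n$ large enough, uniformly in $\nu$ and $L$ with $\nu L^2\ge1$,*
$$\Gamma_\nu(\mathcal C_k(L))\asymp\min\Big\{(\nu L^2)^{-1/(2k-1)},\ \frac{n^{2k-2}}{\nu L^2}\Big\}.$$

Our main result describes what remains when two classes are in competition.

**Theorem 1 (Geometric mean law).** *Suppose that (A) holds. Let $\mathcal S\subset\mathcal B$ be classes, let $\delta\ge0$, and put $b=\delta+\Gamma_m(\mathcal B)$. Assume that $0<b\le\Gamma_m(\mathcal S)$, and put $\ell=\log\big(e\,\Gamma_m(\mathcal S)/b\big)$. Then, with universal constants,*
$$c\sqrt{b\,\ell\,\Gamma_{m\ell}(\mathcal S)}\ \le\ G^*(\mathcal S,\mathcal B,\delta)\ \le\ C\sqrt{b\,\ell\,\Gamma_{m\ell}(\mathcal S\cap\ell^{-1}\mathcal B)}.\tag{4}$$
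*In particular the bounds match when $\ell\mathcal S\subset\mathcal B$, and in all cases*
$$c\sqrt{b\,\Gamma_m(\mathcal S)}\ \le\ G^*(\mathcal S,\mathcal B,\delta)\ \le\ C\,\ell\sqrt{b\,\Gamma_m(\mathcal S)}.\tag{5}$$

The two sides of (4) have the same order in each of the following corollaries. There, (A), (B) and (C) are assumed and $n$ is large enough.

**Corollary 1 (Unknown smoothness).** *Fix $k\ge3$ and $L>0$. If $m$ is large and $n\ge(m\log m)^{1/(2k-1)}$, then*
$$G^*\big(\mathcal C_k(L),\mathcal C_2(L),0\big)\asymp\min\Big\{m^{-1/6},\frac n{\sqrt m}\Big\}\;m^{-\frac1{4k-2}}\,(\log m)^{\frac{k-1}{2k-1}}.\tag{6}$$
*Moreover, for each $c_0>0$ there is $c_1>0$ such that the following holds for large $m$. Every estimator with gain at least $c_0m^{-1/(2k-1)}$ on $\mathcal C_k(L)$ has gain less than $-c_1m^{-1/(2k-1)}$ at some $g\in\mathcal C_2(L)$.*

Safety also changes the useful size of the design. When $k$ is known, Proposition 2 shows that $m^{1/(2k-1)}$ points give the full order of the gain. The safe gain (6) keeps growing linearly in $n$ until $n\asymp m^{1/3}$.

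The next corollary concerns the constant in the optimal bandwidth, which depends on the size of $g''$.

**Corollary 2 (Unknown curvature).** *Uniformly in $m^{-1/2}\le L_1\le L_2$ and $n\ge(mL_2^2)^{1/3}$,*
$$G^*\big(\mathcal C_2(L_1),\mathcal C_2(L_2),0\big)\asymp\Big(\frac{\log(eL_2/L_1)}{m\,L_1L_2}\Big)^{1/3}.$$

There is also a limit which applies to each individual curve.

**Corollary 3 (Saturation).** *Fix $L>0$, and let $m$ be large and $n\ge m^{1/3}$. For every $g_0\in\mathcal C_2(L/2)$, the supremum of $G(\hat g,g_0)$ over the estimators that are safe on $\mathcal C_2(L)$ is of exact order $m^{-1/6}\sqrt{\log m}$.*

Thus the gain $m^{-1/7}$ of a fourth order kernel is out of reach of safe estimators at every such $g_0$, even a polynomial.

Finally, the order (6) is reached by the estimator (3). Here the errors need not be Gaussian, and $x$ need not be a design point. The condition $m=O(n)$ is the one used for the optimal bandwidth in [2].

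**Theorem 2 (Corrected trapezoidal estimator).** *Fix $k\ge3$ and $L>0$. Suppose that (B), (C) and (D) hold, that $\sup_t\mathbb E|\varepsilon(t)|^3<\infty$ and that $m=O(n)$. Let $a>0$ be a sufficiently small constant, $h_1=am^{-1/3}$ and $\beta=a\sqrt{h_1}$. For large $m$, both versions of $\tilde g$ below have gain at least $cm^{-1/3}$ on $\mathcal C_2(L)$.*

*(i) If $\omega=0$, $h_2=m^{-1/(2k-1)}$ and $\sigma^2=h_2$, the gain on $\mathcal C_k(L)$ is at least $c\,m^{-\frac16-\frac1{4k-2}}$.*

*(ii) If $\omega^2=\frac1{20}\log m$, $h_2=a(m\log m)^{-1/(2k-1)}$ and $\sigma^2=m\operatorname{Var}(\hat g_1-\hat g_2)$, the gain on $\mathcal C_k(L)$ is at least $c\,m^{-\frac16-\frac1{4k-2}}(\log m)^{\frac{k-1}{2k-1}}$.*

Version (i) uses $R$ only through a lower bound on $\alpha$, which is needed to choose $a$. Version (ii) uses $R$ to compute $\sigma$. By Corollary 1, its order cannot be improved for Gaussian errors at design points. We have not tried to optimize the constants.

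## 4 Finite sample study

A simplified rule shows where the geometric mean comes from, and its gain has a closed form. Let $\varepsilon$ be the standard Wiener process, let $x$ and $x\pm h$ be design points, and put
$$D=2\overline Y(x)-\overline Y(x-h)-\overline Y(x+h),\qquad \check g=\overline Y(x)-\frac\beta{\sqrt m}\operatorname{sign}(D).$$
We have $m\operatorname{Var}D=2h$ and $m\operatorname{Cov}(\overline Y(x),D)=h$. Hence
$$G(\check g,g)=2\beta\sqrt{h/\pi}\,\exp\Big(-\frac{m(\mathbb ED)^2}{4h}\Big)-\beta^2 .$$
The possible benefit is linear in $\beta$, while the possible loss is quadratic. If a first smoothing with bandwidth $h_1$ has already gained an amount of order $h_1$, one can afford $\beta^2\asymp h_1$. The benefit is then of order $\sqrt{h_1h}$.

Take the growth curve $g(t)=10t^3-15t^4+6t^5$ used in [2], with $t_i=i/20$, $m=30$, $x=0.25$ and $h=0.1$. The formula gives the following changes in the mean squared error, relative to that of $\overline Y(x)$.

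| $\beta$ | Worst increase over all curves | Decrease for this curve |
|---|---|---|
| 0.025 | 0.25% | 2.6% |
| 0.05 | 1% | 4.7% |
| 0.1 | 4% | 7.4% |

## 5 Proofs

### 5.1 Proof of Lemma 1

We have $\mathbb E\cos tZ=e^{-t^2/2}\cos t\mu$ and $\kappa_\omega(\mu)=\pi^{-1}\int_0^\omega(1-t/\omega)\cos t\mu\,dt$. Therefore
$$\mathbb EH_\omega'(Z)=\kappa_\omega(\mu)+\frac1\pi\,\mathbb E\frac1{1+Z^2}.\tag{7}$$
Let $j(t)=(e^{t^2/2}-1)/t$ and $\chi(t)=(1-t/\omega)j(t)$. Then
$$H_\omega(z)=\Big[\frac1\pi\arctan z+\int_0^z\kappa_\omega\Big]+\Delta(z),\qquad \Delta(z)=\frac1\pi\int_0^\omega\chi(t)\sin tz\,dt,$$
and the bracket is at most $1$ in absolute value.

The function $j$ increases from $j(0)=0$, and $j(\omega)\le e^{\omega^2/2}\min(1/\omega,\omega/2)$. Hence
$$\int_0^\omega\chi\le\tfrac12e^{\omega^2/2},\qquad\int_0^\omega|\chi'|\le2j(\omega)\le2e^{\omega^2/2}.$$
Since $\chi$ vanishes at $0$ and $\omega$, an integration by parts gives $\pi|z\Delta(z)|\le\int_0^\omega|\chi'|$. It follows that $(1+z^2)\Delta(z)^2\le\frac{17}{4\pi^2}e^{\omega^2}\le\frac12e^{\omega^2}$, so that
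$$H_\omega(z)^2\le2+\frac{e^{\omega^2}}{1+z^2}.\tag{8}$$
The lemma follows from (7), (8) and $\beta^2e^{\omega^2}\le2\beta v/\pi$. $\Box$

### 5.2 Proof of Proposition 1

We first fix notation, which is also used in the next two proofs. Give $\mathbb R^n$ the inner product $\langle u,u'\rangle=u^\top\mathbf R^{-1}u'$ and let $r=(R(x,t_i))_{i\le n}$. Then $\langle r,g\rangle=g(x)$ and $\|r\|^2=R(x,x)$. Moreover,
$$X=\sqrt m\,\overline Y=\theta+\xi,\qquad\theta=\sqrt m\,g,$$
where $\xi$ is a standard Gaussian vector for this inner product.

The statistic $X$ is sufficient. By the Rao–Blackwell theorem we may restrict attention to estimators of the form $\sqrt m\,\hat g=\langle r,X\rangle-T(X)$. Their gain is
$$G=\|r\|^2-\mathbb E\big(\langle r,\xi\rangle-T(X)\big)^2=2\,\mathbb E\big[\langle r,\xi\rangle T(X)\big]-\mathbb E\,T(X)^2.\tag{9}$$
With $s(u)=\sup_{g\in\mathcal S}\langle u,g\rangle$, formula (2) becomes
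$$\Gamma_\nu(\mathcal S)=\max_{\|u\|=1}\frac{\langle u,r\rangle^2}{1+\nu s(u)^2}.\tag{10}$$
The maximum is attained because $s$ is lower semicontinuous.

We use two facts. First, if $\gamma>0$ and $\gamma^2\ge\Gamma_\nu(\mathcal S)$, there is a vector $\psi$ such that
$$\psi\in\gamma\sqrt\nu\,\mathcal S,\qquad\|r-\psi\|\le\gamma.\tag{11}$$
Indeed, the sum of $\gamma\sqrt\nu\,\mathcal S$ and the closed ball of radius $\gamma$ is closed and convex. Its support function is $\gamma(\sqrt\nu s(u)+\|u\|)\ge\langle u,r\rangle$, so it contains $r$.

Second, let $\theta$ be random and independent of $\xi$, and put $I(\psi)=\|\mathbb E[\langle\psi,\xi\rangle\mid X]\|_{L^2}$. This is a seminorm in $\psi$, and $I(\psi)\le\|\psi\|$. By (9), the average gain of any estimator satisfies, for every $\psi$,
$$\mathbb E\,G\le I(r)^2\le\big(I(\psi)+\|r-\psi\|\big)^2.\tag{12}$$

For the lower bound of the proposition, take a maximizer $u$ in (10) with $\nu=m$, and set
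$$T(X)=\frac{\langle u,r\rangle\langle u,X\rangle}{1+ms(u)^2}.$$
By (9), the gain is at least $\Gamma_m(\mathcal S)$ on $\mathcal S$.

For the upper bound, take $\gamma$ and $\psi$ as in (11) with $\nu=m$. Let $\theta=y\psi$, where $y$ has the density of Lemma 2 in the Appendix with $M=1/\gamma$. Then $\theta\in\sqrt m\,\mathcal S$ and $I(\psi)\le\pi\gamma$. By (12), $\mathbb E\,G\le(1+\pi)^2\gamma^2$. It remains to let $\gamma^2$ decrease to $\Gamma_m(\mathcal S)$. $\Box$

### 5.3 Proof of Proposition 2

By (B), $R$ is Lipschitz. Taylor's formula on each triangle gives, for some bounded coefficient $d_x$,
$$R(s,t)=R(x,x)+d_x(s+t-2x)-\frac{\alpha(x)}2|s-t|+O\big((s-x)^2+(t-x)^2\big).\tag{13}$$
Let $h_0$ be a small constant and let $n\ge1/h_0$.

**Upper bound.** By (10) and the Cauchy–Schwarz inequality,
$$\Gamma_\nu(\mathcal S)\le\|r-\psi\|^2+\lambda^2/\nu\qquad\text{whenever }\psi\in\lambda\mathcal S.\tag{14}$$
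Take a $C^\infty$ probability kernel supported in $[-1,1]$. For $h\le h_0$ put $\psi_h(t)=\int\varphi_{x,h}(s)R(s,t)\,ds$. Then $\|r-\psi_h\|^2$ is the variance of the projection of $\varepsilon(x)-\int\varphi_{x,h}\varepsilon$ on the span of the $\varepsilon(t_i)$. It is therefore at most $Ch$.

The functions $\alpha_j(t)=R^{(0,j)}(t^-,t)-R^{(0,j)}(t^+,t)$ are smooth. Splitting the integral at $s=t$ and differentiating, we get
$$\psi_h^{(p)}(t)=\int\varphi_{x,h}(s)R^{(0,p)}(s,t)\,ds+\sum_{j=1}^{p-1}(\varphi_{x,h}\alpha_j)^{(p-1-j)}(t).$$
Consequently,
$$\|r-\psi_h\|^2\le Ch,\qquad\psi_h\in\mathcal C_p(Ch^{1-p})\quad\text{for }2\le p\le k.\tag{15}$$
Taking $h=h_0(\nu L^2)^{-1/(2k-1)}$ in (14) gives the first term of the minimum.

For the second term, let $\zeta$ be a smooth function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put
$$\psi(t)=R(x,t)+\zeta\big(n\|f\|_\infty(t-x)\big)\big(R(x,x)-R(x,t)\big).$$
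This function belongs to $\mathcal C_k(Cn^{k-1})$. It equals $r$ on the design, because the spacings are at least $1/(n\|f\|_\infty)$. Now apply (14).

**Lower bound.** Write $x=t_i$, and put $q=\lceil h_0n(\nu L^2)^{-1/(2k-1)}\rceil$ and $h=q/n\le2h_0$. The points $t_{i-q},t_i,t_{i+q},\dots,t_{i+(k-1)q}$ have spacings of order $h$. Let $Pg$ be the polynomial of degree less than $k$ which interpolates $g$ at the last $k$ of them. Define $w(g)=(g-Pg)(t_{i-q})$.

The functional $w$ has bounded coefficients and annihilates the polynomials of degree less than $k$. Hence $|w(g)|\le CLh^k$ on $\mathcal C_k(L)$, and $\operatorname{Var}w(\varepsilon)\le Ch$. Also $w(|\cdot-x|)=2(x-t_{i-q})$, so (13) gives $|w(R(x,\cdot))|\ge ch$. By (2),
$$\Gamma_\nu(\mathcal C_k(L))\ge\frac{ch^2}{h+\nu L^2h^{2k}}.$$
Since $h\asymp\max\{1/n,(\nu L^2)^{-1/(2k-1)}\}$, this is the required bound. $\Box$

### 5.4 Proof of Theorem 1

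Put $\mathcal S'=\mathcal S\cap\ell^{-1}\mathcal B$. We have $\ell\ge1$ and $\ell^{-1}\mathcal S\subset\mathcal S'\subset\mathcal S$. The properties of $\Gamma$ listed after (2) give
$$be^{\ell-1}=\Gamma_m(\mathcal S)\le\ell\,\Gamma_{m\ell}(\mathcal S)\le\ell\,\Gamma_{m\ell}(\mathcal S')\le\ell^2\,\Gamma_m(\mathcal S).\tag{16}$$
Thus (5) follows from (4), which we prove in three steps.

**First step: the estimator.** Let $\Lambda_0^2=\ell\,\Gamma_{m\ell}(\mathcal S)$. Take a maximizer $u$ in (10) for $\nu=m\ell$, with $v=\langle u,r\rangle>0$. Put
$$\omega=\tfrac12\big(\ell^{-1}+ms(u)^2\big)^{-1/2},\qquad\beta=\frac{\sqrt b}{28},\qquad T(X)=\beta H_\omega(\langle u,X\rangle).$$
Then $v\omega=\Lambda_0/2$ and $\omega^2\le\ell/4$. By (16),
$$ve^{-\omega^2}\ge\sqrt b\;\ell^{-1/2}e^{\ell/4-1/2}\ge\sqrt{b/2}\ge2\beta .$$
The variable $Z=\langle u,X\rangle$ has law $\mathcal N(\mu,1)$ with $\mu=\langle u,\theta\rangle$. Gaussian integration by parts gives $\mathbb E[\langle r,\xi\rangle H_\omega(Z)]=v\,\mathbb EH_\omega'(Z)$. By (9) and Lemma 1,
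$$G\ge2\beta v\kappa_\omega(\mu)-2\beta^2.$$

In particular $G\ge-b/2$ for every $g$. For $g\in\mathcal S$ we have $|\omega\mu|\le1$. Since $\beta\le\Lambda_0/28$, this gives
$$G\ge\frac{\beta\Lambda_0}7-2\beta^2\ge\frac{\beta\Lambda_0}{14}.$$

Now average this estimator with the linear estimator of Proposition 1 for the class $\mathcal B$. By concavity, the average has gain at least $\frac12\Gamma_m(\mathcal B)-\frac14b\ge-\delta$ on $\mathcal B$, and at least $\beta\Lambda_0/28$ on $\mathcal S$. This proves the first inequality of (4).

**Second step: a prior on $\mathcal B$ which charges $\mathcal S$.** Let $\Lambda^2=\ell\,\Gamma_{m\ell}(\mathcal S')$. Apply (11) to $\mathcal B$ with $\nu=m$, and to $\mathcal S'$ with $\nu=m\ell$. We obtain vectors $\psi_1,\psi_2$ such that
$$\psi_1\in\sqrt{bm}\,\mathcal B,\quad\|r-\psi_1\|\le\sqrt b,\qquad\psi_2\in\Lambda\sqrt m\,\mathcal S',\quad\|r-\psi_2\|\le\Lambda/\sqrt\ell .$$
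By (16), $\sqrt b\le\Lambda/\sqrt\ell$ and $\ell\sqrt b\le2\Lambda$. In particular $\|\psi_2-\psi_1\|\le2\Lambda/\sqrt\ell$. Put
$$N=\lceil2\ell\rceil\le4\ell,\qquad\rho=\frac1{40\Lambda},\qquad M=\frac1{4\sqrt b}.$$
Define $t(y)=\arcsin\big(y/(N\rho)\big)$ for $|y|\le\rho$, and extend it continuously by constants outside $[-\rho,\rho]$. Then $|t(y)|\le\pi/(2N)$ and $|t'(y)|\le1/\rho$.

Draw $y$ from the density $W$ of Lemma 2 on $[-M,M]$. Given $y$, draw $S$ from the law $Q_{t(y)}$ of Lemma 3. Set
$$\tau=N\rho S,\qquad\theta=(y-\tau)\psi_1+\tau\psi_2 .$$

We have $|\tau|\le\ell/(10\Lambda)$, so that $\tau\psi_2\in\frac1{10}\sqrt m\,\mathcal B$. Also $|y-\tau|\sqrt b\le\frac14+\frac15$. By convexity and symmetry, $\theta\in\sqrt m\,\mathcal B$ always.

If $|y|\le\rho$, then Lemma 3 shows that $\tau=y$ with conditional probability at least $2/5$. In that case $\theta=y\psi_2\in\sqrt m\,\mathcal S$. Since $\rho\le M/10$, we have $W\ge1/(2M)$ on $[-\rho,\rho]$. Therefore
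$$\mathbb P\big(\theta\in\sqrt m\,\mathcal S\big)\ge\frac25\cdot\frac\rho M=\frac{\sqrt b}{25\Lambda}.\tag{17}$$

**Third step: the average gain is small.** We can write $\theta=y\psi_1+AS\,\mathbf e$, where $\mathbf e$ is a fixed unit vector and
$$A=N\rho\|\psi_2-\psi_1\|\le\frac N{20\sqrt\ell}\le\frac{\sqrt N}{10}.$$
By Lemma 3 and the chain rule, the Fisher information $J(y)$ of Lemma 2 is at most $C\rho^{-2}e^{-N}$. By (16), this is at most $Cb\,\ell^2e^{-\ell}\le Cb$.

Lemma 2 now gives $I(\psi_1)^2\le16\pi^2b+Cb$. By (12), every estimator satisfies $\mathbb E\,G\le Cb$.

Suppose that an estimator has gain at least $-\delta$ on $\mathcal B$ and at least $\eta\ge0$ on $\mathcal S$. Then (17) yields
$$\frac{\sqrt b}{25\Lambda}\,\eta-\delta\le Cb .$$
As $\delta\le b$, we get $\eta\le C\sqrt b\,\Lambda$. This is the second inequality of (4). $\Box$

### 5.5 Proof of Corollaries 1, 2 and 3

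**Corollary 1.** Take $\mathcal S=\mathcal C_k(L)$, $\mathcal B=\mathcal C_2(L)$ and $\delta=0$. Proposition 2 gives
$$b\asymp\min\{m^{-1/3},n^2/m\},\qquad\Gamma_m(\mathcal S)\asymp m^{-1/(2k-1)}.$$
Hence $\ell\asymp\log m$. It also gives $\Gamma_{m\ell}(\mathcal S)\asymp h$, where $h=(m\ell)^{-1/(2k-1)}$.

Since $k\ge3$, we have $\ell h^{-1}\le h^{1-k}$ for large $m$. By (15) with $p=2$ and $p=k$, it follows that $\psi_h\in Ch^{1-k}(\mathcal S\cap\ell^{-1}\mathcal B)$. By (14), $\Gamma_{m\ell}(\mathcal S\cap\ell^{-1}\mathcal B)\le Ch$. Both sides of (4) are thus of order $\sqrt{b\ell h}$, which is (6).

If the second assertion fails for an estimator, apply (5) with $\delta=c_1m^{-1/(2k-1)}$. The ratio $z=b/\Gamma_m(\mathcal S)$ is at most $Cc_1+o(1)$, and (5) gives $c_0\le C\sqrt z\log(e/z)$. This is impossible when $c_1$ is small and $m$ is large.

**Corollary 2.** Take $\mathcal S=\mathcal C_2(L_1)$ and $\mathcal B=\mathcal C_2(L_2)$. Then $b\asymp(mL_2^2)^{-1/3}$ and $\ell\asymp\log(eL_2/L_1)\le L_2/L_1$. Hence $\mathcal S\cap\ell^{-1}\mathcal B\supset c\,\mathcal S$, and the two sides of (4) have the same order. As $m\ell L_1^2\le Cn^3$, Proposition 2 gives $\Gamma_{m\ell}(\mathcal S)\asymp(m\ell L_1^2)^{-1/3}$, and the result follows.

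**Corollary 3.** Take $\mathcal S=\{0\}$. Then $\Gamma_\nu(\mathcal S)=R(x,x)$ for all $\nu$. This is bounded away from zero on $[x_0,x_1]$, because $R(x,x)=0$ would force $\alpha(x)=0$. By (4),
$$G^*(\{0\},\mathcal C_2(L'),0)\asymp m^{-1/6}\sqrt{\log m}$$
for every fixed $L'$. Subtracting $g_0$ from the data and $g_0(x)$ from the estimator preserves the gain. It remains to note that $\mathcal C_2(L/2)\subset\mathcal C_2(L)-g_0\subset\mathcal C_2(2L)$. $\Box$

### 5.6 Proof of Theorem 2

In this proof, $a\le1$ is fixed and $m\to\infty$. Constants written $c$ or $C$ do not depend on $a$, while the terms $O(\cdot)$ and $o(\cdot)$ may. In both versions, $h_2^{-1}=O(m^{1/5}\log m)$ and $h_1=o(h_2)$.

**Discretization.** Write $\hat g_{K,h}=\sum w_i\overline Y(t_i)$ for either of the two trapezoidal estimators. Then $\sum|w_i|\le C$, and
$$\Big|\sum w_ig(t_i)-\int\varphi_{x,h}\,g\Big|\le\frac{CL'}{(nh)^p}\qquad\text{for }g\in\mathcal C_p(L'),\ p=1,2.\tag{18}$$
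To see this, put $\Psi=(\varphi_{x,h}g/f)\circ F^{-1}$, so that $\int_0^1\Psi=\int\varphi_{x,h}g$. The trapezoidal rule with step $1/n$ computes this integral with an error at most $n^{-p}\int|\Psi^{(p)}|\le CL'(nh)^{-p}$. Halving the two extreme terms in $[x-h,x+h]$ changes the sum by at most $CL'(nh)^{-2}$, because $\varphi_{x,h}(x\pm h)=0$.

By (18) and (D), the bias of $\hat g_1$ is at most $Ch_1^2+O(m^{-4/3})$ in absolute value on $\mathcal C_2(L)$. That of $\hat g_2$ is at most $Ch_2^k+O(m^{-4/3})$ on $\mathcal C_k(L)$.

**Covariances.** Apply (18) with $p=1$ to each variable of $R$, and then use (13). For $i,j\in\{1,2\}$ we get
$$m\operatorname{Cov}(\hat g_i,\hat g_j)=R(x,x)-\frac{\alpha(x)}2\iint|h_iu-h_ju'|K_i(u)K_j(u')\,du\,du'+O\big(h_i^2+h_j^2+m^{-2/3}\big).$$
Write $C_K=\iint|u-u'|K(u)K(u')\,du\,du'$. It follows that
$$\begin{aligned}
m\operatorname{Var}\hat g_1&=R(x,x)-\tfrac12\alpha(x)C_{K_1}h_1+o(h_1),\\
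m\operatorname{Cov}(\hat g_1,\hat g_1-\hat g_2)&=\tfrac12\alpha(x)h_2\textstyle\int|u|K_2+o(h_2),\\
m\operatorname{Var}(\hat g_1-\hat g_2)&=\alpha(x)h_2\big(\textstyle\int|u|K_2-\tfrac12C_{K_2}\big)+o(h_2).
\end{aligned}$$
Here $C_{K_1}>0$. The last bracket equals $\int_{-1}^1\big(1_{\{u\ge0\}}-\int_{-1}^uK_2\big)^2du$, so it is positive too.

Put
$$U=\sqrt m(\hat g_1-\mathbb E\hat g_1),\qquad Z=\frac{\sqrt m(\hat g_1-\hat g_2)}\sigma,\qquad\mu=\mathbb EZ,\qquad v=\operatorname{Cov}(U,Z).$$
In both versions, $\sigma\asymp\sqrt{h_2}$, $v\asymp\sqrt{h_2}$ and $\operatorname{Var}Z\le C$. In particular $\beta/v=O(m^{-1/15}\log m)$. On $\mathcal C_k(L)$, the bias bounds give
$$|\mu|\le C\sqrt m\,h_2^{k-1/2}+O(m^{-1/15}\log m).\tag{19}$$

**Integration by parts.** Write $H=H_\omega$. By (8) and differentiation under the integral, $H$ and its first four derivatives are bounded by some $D_m=O(m^{1/30})$.

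We have $(U,Z-\mu)=m^{-1/2}\sum_j(U_j,V_j)$, where the pairs are i.i.d. and centered. Minkowski's inequality gives $\|U_1\|_{L^3}\le C$ and $\|V_1\|_{L^3}\le Ch_2^{-1/2}$.

The variable $Z'=Z-V_1/\sqrt m$ is independent of $(U_1,V_1)$. Expand $H(Z)$ around $Z'$ in the identity $\mathbb E[UH(Z)]=\sqrt m\,\mathbb E[U_1H(Z)]$, and then replace $H'(Z')$ by $H'(Z)$. This gives
$$\big|\mathbb E[UH(Z)]-v\,\mathbb EH'(Z)\big|\le\frac{D_m}{\sqrt m}\big(\mathbb E|U_1|V_1^2+v\,\mathbb E|V_1|\big)\le\frac{CD_m}{\sqrt m\,h_2}.$$
This error is negligible, since
$$\frac{\beta D_m}{\sqrt m\,h_2}=O(m^{-13/30}\log m)=o(h_1).\tag{20}$$

Let $B_1=\sqrt m\,(\mathbb E\hat g_1-g(x))$. Then $\sqrt m(\tilde g-g(x))=U+B_1-\beta H(Z)$, and $B_1^2\le Ca^3h_1+o(h_1)$ on $\mathcal C_2(L)$. Expand the square and use $(B_1-\beta H)^2\le2B_1^2+2\beta^2H^2$. Uniformly on $\mathcal C_2(L)$, we obtain
$$G(\tilde g,g)\ge\big(\tfrac12\alpha(x)C_{K_1}-Ca^3-o(1)\big)h_1+\mathbb E\,\Xi(Z),\qquad\Xi=2\beta vH'-2\beta^2H^2.\tag{21}$$

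**Version (i).** Here $H^2\le1/4$, and Jensen's inequality gives
$$\mathbb E\,\Xi(Z)\ge\frac{2\beta v}{\pi(1+\mathbb EZ^2)}-\frac{a^2h_1}2 .$$
For small $a$, (21) gives the claim on $\mathcal C_2(L)$. On $\mathcal C_k(L)$, $\mathbb EZ^2$ is bounded by (19). The gain there is at least $c\beta v$, which has the stated order.

**Version (ii).** Now $\operatorname{Var}Z=1$. Replace the $V_j$ one at a time by standard normal variables, as in Lindeberg's method. This changes $\mathbb E\,\Xi(Z)$ by at most $C\|\Xi'''\|_\infty m^{-1/2}\mathbb E|V_1|^3$.

Since $\beta D_m=o(v)$, we have $\|\Xi'''\|_\infty\le C\beta vD_m$. The change is therefore $o(h_1)$, by (20). As $e^{\omega^2}=m^{1/20}$, Lemma 1 applies with $2\beta$ in place of $\beta$ for large $m$. It gives
$$\mathbb E\,\Xi(Z)\ge2\beta v\,\kappa_\omega(\mu)-4a^2h_1-o(h_1).$$
For small $a$, (21) again gives the claim on $\mathcal C_2(L)$. On $\mathcal C_k(L)$, (19) yields $|\omega\mu|\le Ca^{k-1/2}+o(1)\le1$. The gain there is at least $2\beta v\omega/7$, which has the stated order. $\Box$

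## Appendix

The first lemma is a form of the van Trees argument [14], combined with Brown's identity [8]. We use the notation of Section 5.2.

**Lemma 2 (Information bound).** *Let $y$ have density $W(y)=M^{-1}\cos^2(\pi y/(2M))$ on $[-M,M]$. Let $\theta=y\psi+AS\,\mathbf e$, where $A\ge0$ and $\|\mathbf e\|=1$. Suppose that, given $y$, the law of $S$ has finitely many atoms, whose positions and weights are Lipschitz in $y$. Let $P_y$ be the conditional density of $AS+\langle\mathbf e,\xi\rangle$, and put $J(y)=\int(\partial_yP_y)^2/P_y$. Then*
$$I(\psi)^2\le\pi^2/M^2+\mathbb EJ(y).$$

**Proof.** Let $q_y$ be the conditional density of $X-y\psi$. It is the product of $P_y$ in the direction $\mathbf e$ and of a standard Gaussian density on the orthogonal complement. The density of $X$ is $p(z)=\int W(y)q_y(z-y\psi)\,dy$. Differentiating the Gaussian density shows that $\mathbb E[\langle\psi,\xi\rangle\mid X]=-(\partial_\psi p/p)(X)$.

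The derivative of $y\mapsto W(y)q_y(z-y\psi)$ integrates to zero, since $W(\pm M)=0$. Hence
$$\frac{\partial_\psi p}{p}(X)=\mathbb E\Big[\frac{W'}{W}(y)+\frac{\partial_yq_y}{q_y}(X-y\psi)\ \Big|\ X\Big].$$
Given $y$, the second term in the brackets has mean zero and variance $J(y)$. The first has second moment $\pi^2/M^2$. Jensen's inequality concludes the proof. $\Box$

The second lemma moves an atom of fixed size while leaving the Gaussian mixture almost unchanged. Comparing such mixtures through moments and Hermite polynomials is a known technique; see Cai and Low [10]. Here the moments are held fixed by the trapezoidal rule on the circle.

**Lemma 3 (A moving atom).** *For an integer $N\ge2$, let*
$$\Phi_N(t)=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\cos jt=\frac{\sin^2(Nt/2)}{N\sin^2(t/2)},\qquad Q_t=\frac1{2N}\sum_{j=0}^{2N-1}\Phi_N\Big(t+\frac{\pi j}N\Big)\,\delta_{\sin(t+\pi j/N)},$$
*where $\delta_s$ is the unit mass at $s$. Then $Q_t$ is a probability measure on $[-1,1]$, and $Q_t(\{\sin t\})\ge2/5$ for $|t|\le\pi/(2N)$.*

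*Let $0\le A\le\sqrt N/10$, let $\phi$ be the standard normal density, and put $P_t(z)=\int\phi(z-As)\,Q_t(ds)$. Then $\int(\partial_tP_t)^2/P_t\le Ce^{-N}$, with a universal constant.*

**Proof.** The trapezoidal rule with $2N$ equidistant nodes on the circle is exact for trigonometric polynomials of degree less than $2N$. For $0\le p\le N$, the $p$-th moment of $Q_t$ is therefore
$$\mu_p(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_N(s)\sin^ps\,ds ,$$
which does not depend on $t$. In particular $\mu_0=1$ and $\mu_1=0$. For $p>N$, the bound $|\Phi_N'|\le N^2$ gives $|\mu_p'(t)|\le N^2+p\le2p^2$.

For $|t|\le\pi/(2N)$ we have $\Phi_N(t)\ge8N/\pi^2$. The term $j=0$ then has weight at least $4/\pi^2>2/5$.

Finally, let $\mathrm{He}_p$ denote the Hermite polynomials. We have
$$\frac{P_t(z)}{\phi(z)}=\int e^{Asz-A^2s^2/2}\,Q_t(ds)=\sum_{p\ge0}\frac{A^p\mu_p(t)}{p!}\,\mathrm{He}_p(z).$$
Since $\mu_1=0$, Jensen's inequality gives $P_t\ge e^{-A^2/2}\phi$. The $\mathrm{He}_p$ are orthogonal for the weight $\phi$, with squared norms $p!\ge(p/e)^p$. Hence
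$$\int\frac{(\partial_tP_t)^2}{P_t}\le e^{A^2/2}\sum_{p>N}\frac{A^{2p}\mu_p'(t)^2}{p!}\le e^{N/200}\sum_{p>N}4p^4\Big(\frac e{100}\Big)^p\le Ce^{-N}.\qquad\Box$$
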